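# Asymptotic realization of the broken stick by the eigenvalues of sample correlation matrices – application to the capacity of a components retention rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $T$ observations of $N$ variables, where $N/T\to c>0$. The broken-stick rule compares the $k$th largest eigenvalue $\lambda_k$ of the sample correlation matrix with $b_k=1/k+\cdots+1/N$. We ask whether any population has these numbers as its sample eigenvalues. The answer depends on a constant $c_*\in(0.3187,\,0.3188)$, defined by an equation involving the exponential integral. We prove: (1) if $c\le c_*$, some normal population satisfies $\max_{k\le N}|\lambda_k/b_k-1|\to0$ almost surely; (2) if $c>c_*$, no factor model with finite fourth moments matches the broken stick, even on average over $k$ and with any number of factors; (3) the supremum $\kappa(c)$ of the proportions of components that the rule can retain equals $1$ exactly when $c\le c_*$, and $1-\kappa(c)=\exp\{-(c-c_*)^{-1+o(1)}\}$ as $c\downarrow c_*$. We also show that the zero-inflated exponential law $(1-c)\delta_0+ce^{-x}dx$ is freely infinitely divisible exactly when $c\le c_*$.

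*Keywords:* broken-stick rule, sample correlation matrix, free deconvolution, phase transition

## 1 Introduction

A user of principal component analysis has to decide how many components to keep. When the variables have no common unit, this decision is usually based on the eigenvalues of the sample correlation matrix $\mathbf C$. We study these eigenvalues when the dimension $N$ and the sample size $T$ grow with $N/T\to c>0$.

In this regime, the passage from a population to its sample spectrum is well understood. For sample covariance matrices it is given by the Marčenko–Pastur equation (Silverstein 1995). Jiang (2004) treated $\mathbf C$ for independent variables, and El Karoui (2009) and Heiny (2022) treated bounded population correlation matrices. Akama & Tian (2024) removed the boundedness. For recent work on the extreme eigenvalues under heavy tails, see Lin et al. (2026) and Li et al. (2026).

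The *broken-stick (BS) rule* (Frontier 1976, Jackson 1993) has a different origin. Cut a stick of length $N$ at $N-1$ independent uniform points. The $k$th longest piece has mean length
$$b_k=\sum_{j=k}^N\frac1j$$
(Holst 1980). The rule keeps components as long as $\lambda_k(\mathbf C)>b_k$. Akama (2023) studied it for an equi-correlated normal population, and Akama & Tian (2024) found its limit for two models with a fixed number of factors. The latter authors remark that the connection between the broken stick and the distribution of the eigenvalues is unclear, and they call for a limit theory of the ordered eigenvalues.

The rule uses $(b_1,\dots,b_N)$ as a null spectrum, although it names no null population. This leads to our question:

> Is there a population whose sample correlation matrix has the broken stick as its spectrum?

The two obvious candidates fail. Independent normal variables give a bounded spectrum, whereas $b_1\sim\log N$. A population with eigenvalues $b_k$ gives a limiting sample spectrum with second moment $2+c$, whereas the broken stick has second moment $2$.

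We answer the question for the factor models
$$\mathbf X=\mathbf M+\mathbf L\mathbf F+\mathbf\Lambda\mathbf\Psi$$
of Akama & Tian (2024), with no restriction on the number of factors. Such a population exists if and only if $c\le c_*\approx0.3188$, that is, if there are at least about $3.137$ observations per variable (Theorems 2.2 and 2.3). In that case all $N$ eigenvalues, from order $\log N$ down to order $1/N$, can be matched with vanishing relative error. The same constant decides whether the BS rule can retain almost all components (Theorem 2.5), and the transition at $c_*$ is of infinite order (Theorem 2.6).

Since the empirical distribution of the $b_k$ tends to the exponential law, the question concerns the existence of a free deconvolution. El Karoui (2008), Arizmendi et al. (2020) and Chhaibi et al. (2023) give methods for computing a free deconvolution that is assumed to exist. The closest result on existence is that the exponential law is not freely infinitely divisible. It is due to a Hankel determinant computation of F. Lehner, reported in Hasebe (2014), and it excludes $c=1$. We know of no earlier work that realizes the exponential law for some $c>0$ or locates the threshold.

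We continue a Cauchy transform into the lower half-plane and study it through a first-order differential equation. This idea is due to Belinschi et al. (2011), and the use of a barrier for the continuation is taken from Hasebe (2014, Section 2). The new step is a monotonicity property along a semicircle, which decides exactly when a barrier exists.

Section 2 states the results. Section 3 evaluates $c_*$, and Section 4 concludes. The supplementary material contains the proofs (Section A) and the standard facts that they use (Section B).

## 2 Models and theoretical results

We use the following models of Akama & Tian (2024), but let the number of factors depend on $N$.

**Definition 2.1** ($K$-factor model). Let $K=K(N)\ge0$. A *$K$-factor model* is a sequence of random $N\times T$ matrices $\mathbf X=\mathbf M+\mathbf L\mathbf F+\mathbf\Lambda\mathbf\Psi$, where

1. $\mathbf M$ is deterministic and has identical columns;
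2. $\mathbf L\in\mathbb R^{N\times K}$ and $\mathbf\Lambda\in\mathbb R^{N\times N}$ are deterministic;
3. $\mathbf F=[f_{kt}]$ and $\mathbf\Psi=[\psi_{it}]$ are cut from two independent infinite arrays, each i.i.d. with mean $0$ and variance $1$.

The model is *normal* if $f_{11}$ and $\psi_{11}$ are normal. It is a *constant length factor loading model* (CLFM) if $\mathbf\Lambda=\sigma\mathbf I$ and every row of $\mathbf L$ has length $L$, where $\sigma>0$ and $L$ do not depend on $N$.

All limits are taken as $N,T\to\infty$ with $N/T\to c\in(0,\infty)$. Our assumptions are the following.

**A1** No row of $\mathbf\Gamma=[\mathbf L\ \ \mathbf\Lambda]$ vanishes.

**A2** $\mathbb E f_{11}^4<\infty$ and $\mathbb E\psi_{11}^4<\infty$.

Put $\mathbf\Delta=\operatorname{diag}(\mathbf\Gamma\mathbf\Gamma^\top)$, and let $\mathbf R$ be the population correlation matrix. Let every column of $\bar{\mathbf X}$ be the sample mean, and put
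$$\mathbf S=\frac{(\mathbf X-\bar{\mathbf X})(\mathbf X-\bar{\mathbf X})^\top}{T-1},\qquad \mathbf D=\operatorname{diag}(\mathbf S),\qquad \mathbf C=\mathbf D^{-1/2}\mathbf S\mathbf D^{-1/2}.$$
If $D_{ii}=0$, the $i$th row and column of $\mathbf C$ are those of $\mathbf I$. Eigenvalues are listed in decreasing order. Both the $\lambda_k(\mathbf C)$ and the $b_k$ sum to $N$, so we may define
$$\operatorname{BS}(\mathbf C)=\min\{k:\lambda_k(\mathbf C)\le b_k\}-1 .$$

Let $\mathcal E$ be the law with density $e^{-x}$ on $(0,\infty)$, and let $d_1$ be the Wasserstein distance of order one. From $\log(N/k)<b_k\le\log(N/k)+1/k$ we get
$$d_1\Big(\frac1N\sum_{k=1}^N\delta_{b_k},\ \mathcal E\Big)\to0. \tag{1}$$

Write $\mathbb C^\pm$ for the upper and lower half-planes. For probability measures $\nu$ and $H$ on $[0,\infty)$, put
$$g_\nu(z)=\frac{1-c}{z}+c\int\frac{\nu(dt)}{z-t},\qquad J_H(w)=\frac1w+c\int\frac{t\,H(dt)}{1-tw}.$$
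A limiting population spectrum $H$ produces the limiting sample spectrum $\nu=\pi_c\boxtimes H$, its free multiplicative convolution with the Marčenko–Pastur law $\pi_c$. This measure is characterized by
$$g_\nu(z)\in\mathbb C^-\quad\text{and}\quad J_H(g_\nu(z))=z\qquad(z\in\mathbb C^+). \tag{2}$$
Let $\mathcal M_c$ be the set of all the measures $\pi_c\boxtimes H$, and put
$$\delta(c)=\inf_{\nu\in\mathcal M_c}d_1(\nu,\mathcal E).$$

To define the threshold, let $\operatorname{Ei}(z)=\gamma_E+\log z+\sum_{n\ge1}z^n/(n\cdot n!)$, with Euler's constant $\gamma_E$ and the principal logarithm. Put
$$W_c(z)=\operatorname{Ei}(z)-i\pi+e^z\Big(\frac{1-c}{cz^2}-\frac1z\Big).$$

**Theorem 2.2.** *There is exactly one $c\in(0,1)$, denoted by $c_*$, for which $W_c$ has a zero on the semicircle $\{z\in\mathbb C^-:|z-(1-c)|=1-c\}$. Moreover:*

1. *For $c>0$, we have $\mathcal E\in\mathcal M_c$ if and only if $c\le c_*$.*
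2. *For $0<c\le1$, the law $(1-c)\delta_0+c\,\mathcal E$ is freely infinitely divisible if and only if $c\le c_*$.*

For $c\le c_*$, equation (2) determines the measure $H_c$ with $\pi_c\boxtimes H_c=\mathcal E$ uniquely. The proof obtains $J_{H_c}$ as the inverse function of
$$\frac{1-c}z+ce^{-z}\big(\operatorname{Ei}(z)-i\pi\big),$$
so $H_c$ can be recovered by Stieltjes inversion.

A limiting distribution does not control the extreme eigenvalues, and the BS rule starts from the largest one. The first part of the next theorem controls every eigenvalue.

**Theorem 2.3.**

1. *If $c\le c_*$, there is a normal $0$-factor model such that*
$$\lim_{N,T\to\infty}\ \max_{1\le k\le N}\Big|\frac{\lambda_k(\mathbf C)}{b_k}-1\Big|=0\qquad(a.s.).$$
2. *If $c>c_*$, then $\delta(c)>0$. For every $\delta<\delta(c)$ and every $K$-factor model satisfying A1 and A2,*
$$\lim_{N,T\to\infty}\mathbb P\Big(\frac1N\sum_{k=1}^N|\lambda_k(\mathbf C)-b_k|\le\delta\Big)=0 .$$

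The population eigenvalues in part 1 are normalized quantiles of $H_c$. The proof shows that they are asymptotic to $b_k$ when $k/N\to0$, and to $b_k/(1-c)$ when $k/N\to1$.

We now turn to the rule itself. On a suitable deterministic correlation matrix it returns $N-1$. The following quantity measures how much it can return on a sample.

**Definition 2.4.** The *capacity* $\kappa(c)$ of the BS rule is the supremum of the $u\in[0,1]$ such that
$$\limsup_{N,T\to\infty}\mathbb P\big(\operatorname{BS}(\mathbf C)\ge uN\big)>0$$
for some $K$-factor model satisfying A1 and A2.

**Theorem 2.5.** *We have $\kappa(c)=1$ if and only if $c\le c_*$. If $c\le c_*$ and $u<1$, there is a normal CLFM with $K=N$ such that*
$$\liminf_{N,T\to\infty}\operatorname{BS}(\mathbf C)/N\ge u\qquad(a.s.).$$

Thus, for $c>c_*$, the rule discards a positive proportion of the components whatever the loadings are. Near $c_*$ this unavoidable proportion is smaller than every power of $c-c_*$.

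**Theorem 2.6.** *There is a constant $C_*$ such that, for every $\alpha\in(0,1)$ and all sufficiently small $\varepsilon>0$,*
$$\exp\Big(-\frac{C_*}\varepsilon\log\frac1\varepsilon\Big)\le\frac{\delta(c_*+\varepsilon)}2\le1-\kappa(c_*+\varepsilon)\le\exp(-\varepsilon^{-\alpha}).$$

## 3 The critical ratio and real datasets

A single value of $W_c$ can locate $c$ relative to $c_*$. By Lemma A.2, if $W_c$ takes a value in the open first quadrant on the semicircle of Theorem 2.2, then $c<c_*$. If it takes a value in the open third quadrant, then $c>c_*$.

Table 1 uses the point $z=2(1-c)/(1+1.516\,i)$ of the semicircle. Here $|z|<0.76$, so the terms with $n\ge9$ in the series for $\operatorname{Ei}$ contribute less than $10^{-7}$.

| $c$ | $z$ | $\operatorname{Ei}(z)-i\pi$ | $W_c(z)$ |
|---|---|---|---|
| $0.3187$ | $0.41313-0.62630\,i$ | $0.62241-4.88633\,i$ | $0.00031+0.00099\,i$ |
| $0.3188$ | $0.41307-0.62621\,i$ | $0.62223-4.88620\,i$ | $-0.00077-0.00028\,i$ |

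*Table 1: Two values of $W_c$, rounded to five decimals.*

Hence
$$0.3187<c_*<0.3188 .$$
The proofs of the theorems do not use this table.

The two Fama–French datasets and the sequence alignment dataset of Akama & Tian (2024) have $N/T=0.0398$, $0.0426$ and $0.1687$. At these ratios the thresholds of the BS rule are asymptotically the sample eigenvalues of a normal population, although a correlated one. This interpretation is lost at a ratio such as $0.4$, which corresponds to $100$ portfolios observed on $250$ trading days.

## 4 Conclusion

For factor models in the proportional regime, the broken stick is a possible sample correlation spectrum exactly when $c\le c_*$. The same condition characterizes when the BS rule can retain almost all components.

Theorem 2.6 determines the exponent of $\log(1/(1-\kappa(c)))$ at $c_*$, but not its exact order. That order, and the value of $\kappa(c)$ farther from $c_*$, remain open.

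---

# Supplementary material

## A Proofs of theorems

Throughout, $a=1-c$. Points of $\mathbb C^-$ are written $z=x-iy$ with $y>0$, and
$$\Pi=\{x-iy:\ x\ge0,\ 0\le y\le1\}.$$
We abbreviate "empirical spectral distribution" to ESD.

### A.1 Proof of Theorem 2.2

Unless stated otherwise, $0<c<1$. Call a pair $(U,p)$ *admissible* if

- $U$ is open and $\mathbb C^+\cup(0,\infty)\subset U\subset\mathbb C^+\cup\Pi$;
- $p$ is a probability density on $(0,\infty)$, and $e^xp'(x)$ is bounded there;
- $p$ extends holomorphically to a neighbourhood of $U\cap\Pi$, and continuously to $(\overline U\cap\Pi)\setminus\{0\}$, where $e^zp(z)$ is bounded.

Put $\partial^-U=\partial U\cap\mathbb C^-$. The function $g_p:=g_{p\,dx}$ continues from $\mathbb C^+$ through $(0,\infty)$ to $U$. In $\mathbb C^-$ the continuation is
$$g_p(z)=\frac az+c\int_0^\infty\frac{p(t)}{z-t}\,dt-2\pi ic\,p(z). \tag{3}$$

**Lemma A.1** (Key). *Let $(U,p)$ be admissible, and suppose that $\operatorname{Im}g_p\ge0$ on $\partial^-U$. Then $g_p$ maps $\Omega=\{z\in U:\operatorname{Im}g_p(z)<0\}$ conformally onto $\mathbb C^-$, and its inverse is $J_H$ for a probability measure $H$ on $(0,\infty)$. In particular, $p\,dx\in\mathcal M_c$.*

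*Proof.* For $z\notin[0,\infty)$, integration by parts turns the integral in (3) into $\int_0^\infty p'(t)\log(1-t/z)\,dt$. Hence, within $U$,
$$g_p(z)=\frac az+O\Big(\log\frac1{|z|}\Big)\quad(z\to0),\qquad g_p(z)\to0\quad(z\to\infty). \tag{4}$$
The boundary of $U$ is $(-\infty,0]\cup\partial^-U$. The function $g_p$ is continuous on $\overline U\setminus\{0\}$ and real on $(-\infty,0)$. Together with (4) and the hypothesis, this shows that $g_p:\Omega\to\mathbb C^-$ is proper. So all points of $\mathbb C^-$ have the same number of preimages, counted with multiplicity.

For large $r$, (4) forces every solution of $g_p(z)=-ir$ into the disc $\{z:|a/z+ir|<r/2\}\subset\mathbb C^+$. By Rouché's theorem there is exactly one solution in that disc. Thus $g_p$ has a holomorphic inverse $J:\mathbb C^-\to\Omega$.

Put $\varphi(\omega)=J(1/\omega)-\omega$ for $\omega\in\mathbb C^+$, and let $z=J(1/\omega)$. If $z\in\mathbb C^+$, then $\operatorname{Im}\omega=\operatorname{Im}(1/g_p(z))\ge\operatorname{Im}z$, because $g_p$ is the Cauchy transform of the probability measure $a\delta_0+cp\,dx$. If $z\notin\mathbb C^+$, the inequality $\operatorname{Im}\omega\ge\operatorname{Im}z$ is trivial. Hence $\operatorname{Im}\varphi\le0$.

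The function $g_p$ maps $(-\infty,0)$ onto itself with negative derivative. So $\varphi$ extends by reflection across $(-\infty,0)$. For $x<0$ and $\omega=1/g_p(x)$,
$$\varphi(\omega)=x-\frac1{g_p(x)}\ge0,\qquad\frac{\varphi(\omega)}\omega=xg_p(x)-1 .$$
The last ratio tends to $0$ as $\omega\to-\infty$ and to $-c$ as $\omega\uparrow0$. Proposition B.4 therefore gives
$$\varphi(\omega)=\int_{(0,\infty)}\frac{\omega}{\omega-t}\,\mu(dt),\qquad\int\frac{\mu(dt)}t=c .$$
With $H(dt)=\mu(dt)/(ct)$ we obtain $J=J_H$. Since $\mathbb C^+\subset\Omega$, equation (2) holds. ∎

For $p(x)=e^{-x}$, write $g=g_p$. Then
$$g(z)=\frac az+cG(z),\qquad G(z)=e^{-z}(\operatorname{Ei}(z)-i\pi),$$
on $\mathbb C\setminus(-\infty,0]$, and (3) holds on all of $\mathbb C^-$. Put $q(z)=1/z-a/z^2$. From $G'+G=1/z$ we get
$$g'+g=q,\qquad cW_c=e^z(g-q)=-e^zg',\qquad cW_c'=-e^zq'. \tag{5}$$
The first identity gives
$$\frac{\partial}{\partial x}\Big(e^x\operatorname{Im}g(x-iy)\Big)=\frac{e^xy\,(|z|^2-2ax)}{|z|^4}. \tag{6}$$
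So, along a horizontal line in $\mathbb C^-$, the function $e^x\operatorname{Im}g$ decreases inside the disc $|z-a|<a$ and increases outside it.

Parametrize the lower boundary of this disc by
$$z_x=x-iy(x),\qquad y(x)=\sqrt{x(2a-x)},\qquad0<x\le2a .$$
On it, $q(z_x)=1/(2x)$ is real. Put $V(x)=W_c(z_x)$ and $v(x)=e^x\operatorname{Im}g(z_x)$. By (5),
$$V'(x)=\frac{e^xe^{-iy(x)}}{2cx^2},\qquad v(x)=c\operatorname{Im}\big(e^{iy(x)}V(x)\big). \tag{7}$$
Consequently, for all $x,x_1\in(0,2a]$,
$$v(x)=c\operatorname{Im}\big(e^{iy(x)}V(x_1)\big)+\int_{x_1}^x\frac{e^t\sin(y(x)-y(t))}{2t^2}\,dt . \tag{8}$$

**Lemma A.2.**

1. *$\operatorname{Re}V$ is strictly increasing. $\operatorname{Im}V$ is strictly decreasing and has a unique zero $\xi\in(0,2a)$. Put $\Theta(c)=V(\xi)\in\mathbb R$.*
2. *Either $\operatorname{Re}V(a)>0$ or $\operatorname{Im}V(a)<0$. In particular, $\Theta(c)\le0$ implies $\xi<a$.*
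3. *$\Theta$ is strictly decreasing on $(0,1)$ and has a zero $c_*$.*

*Proof.* (1) The monotonicity follows from (7), since $0<y(x)<1$ on $(0,2a)$. Also $\operatorname{Im}V(2a)=-\pi$, and $\operatorname{Im}V(0+)=+\infty$ because $x^{-2}\sin y(x)$ is not integrable at $0$.

(2) At $z=z_a=a-ia$ we have
$$e^{-z}V(a)=G(z)-\frac1{2a}+\frac i{2c}. \tag{9}$$
Suppose that $a\ge2/3$. By (3), $\operatorname{Re}G(z)\ge2\pi e^{-a}\sin a-1/(2a)$. The function $2\pi ae^{-a}\sin a$ increases on $[0,1]$ and exceeds $1.3$ at $2/3$. So $\operatorname{Re}(e^{ia}V(a))>0$, and $V(a)$ is not in the closed second quadrant.

Suppose that $a<2/3$. Since $\operatorname{Im}\operatorname{Ei}(z)=-\pi/4-\int_0^at^{-1}e^t\sin t\,dt$,
$$\operatorname{Im}V(a)\le-\frac{5\pi}4+e^a\Big(\frac{\sin a}{2a}+\frac{\cos a}{2c}\Big)\le-\frac{5\pi}4+2e^{2/3}<0 .$$
This proves the first assertion. The second follows from it and part 1.

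(3) By the implicit function theorem, $z=z_\xi$ is a smooth function of $c$. Denote its derivative by $\dot z$. Since $q(z)$ is real for every $c$, so is its derivative $q'(z)\dot z+z^{-2}$. By (5),
$$e^{-z}\Theta'(c)=-\frac{q'(z)\dot z}c-\frac1{c^2z^2}.$$
Taking imaginary parts gives
$$\Theta'(c)\operatorname{Im}e^{-z}=\Big(\frac1c-\frac1{c^2}\Big)\operatorname{Im}z^{-2}.$$
Both imaginary parts are positive, so $\Theta'<0$.

For small $c$, (9) gives $\operatorname{Im}V(a)>0$. Then $\xi>a$, and $\Theta(c)>0$ by part 2. For $c$ near $1$, (9) gives $V(a)=-1/(2a)+O(\log(1/a))$. By part 2, $V(a)$ is then in the open third quadrant, and so $\Theta(c)<0$. ∎

The function $W_c$ vanishes somewhere on the semicircle exactly when $\Theta(c)=0$. This proves the first sentence of Theorem 2.2.

*The case $c\le c_*$.* Let
$$U_c=\mathbb C^+\cup\{x-iy:\ x>0,\ 0\le y<y(\min(x,a))\}.$$
Then $\partial^-U_c$ consists of the arc $\{z_x:0<x\le a\}$ and the ray $\{x-ia:x\ge a\}$.

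Take $x_1=\min(\xi,a)$. By Lemma A.2, $V(x_1)$ is in the closed first quadrant, and it vanishes only if $c=c_*$. As $y(\cdot)$ increases on $(0,a]$, both terms of (8) are nonnegative for $x\in(0,a]$, on either side of $x_1$. Their sum vanishes only if $c=c_*$ and $x=\xi<a$. By (6), $\operatorname{Im}g>0$ on the ray.

Lemma A.1 now gives $\mathcal E\in\mathcal M_c$. We also record that $\operatorname{Im}g\sim a/|z|$ as $z\to0$ on the arc, and that $\operatorname{Im}g\ge a^2/|z|^2-2\pi e^{-x}$ on the ray. Therefore
$$\inf_{z\in\partial^-U_c}(1+|z|^2)\operatorname{Im}g(z)>0\qquad(c<c_*). \tag{10}$$

*The case $c_*<c\le1$.* We first find a path on which $\operatorname{Im}g<0$. It starts in $\mathbb C^+$, crosses $(0,\infty)$, and ends with a half-line $x-iy_0$, $x\to-\infty$, where $0<y_0<1$.

Let $c<1$. Then $\Theta(c)<0$ and $\xi<a$. Put $y_0=y(\xi)$ and $\xi'=2a-\xi$. By (6), for $x\le\xi'$,
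$$e^x\operatorname{Im}g(x-iy_0)\le v(\xi)=c\,\Theta(c)\sin y_0<0 .$$
In particular $v(\xi')<0$. Thus $\operatorname{Im}(e^{is}V(\xi'))$ is negative at $s=y_0$. It is also negative at $s=0$, because $\xi'>\xi$, and hence on all of $[0,y_0]$. Now (8) with $x_1=\xi'$ shows that $v<0$ on $[\xi',2a]$. So the path may cross the real axis at $2a$, follow the circle to $z_{\xi'}$, and then go left.

If $c=1$, the right side of (6) is positive everywhere. The path may then go vertically through $1$ to $1-iy_0$ for a small $y_0$, and then go left.

Suppose that $a\delta_0+c\,\mathcal E$ is freely infinitely divisible, and take $\varphi$ from Proposition B.3. The identity
$$\varphi(1/g(z))=z-1/g(z)$$
holds on $\mathbb C^+$ and continues along the path. Taking $z=it$ with $t\downarrow0$ shows that $\varphi\to0$ along a curve ending at $0$. By Lindelöf's theorem, applied to $1/(\varphi-i)$, the function $\varphi$ has nontangential limit $0$ at $0$.

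On the half-line, however, (3) gives $g(z)\sim-2\pi ic\,e^{-x}e^{iy_0}$. So $1/g(z)\to0$ nontangentially, while $\varphi(1/g(z))\to\infty$. This is a contradiction.

It remains to connect parts 1 and 2. If $c\le1$ and $\mathcal E=\pi_c\boxtimes H$, then $\varphi(\omega)=J_H(1/\omega)-\omega$ satisfies the condition of Proposition B.3. So $a\delta_0+c\,\mathcal E$ is freely infinitely divisible. With the two cases above, this proves both parts for $c\le1$. If $c>1$, then $\operatorname{Im}g_{\mathcal E}(it)>0$ for small $t>0$, so (2) fails. ∎

### A.2 Proof of Theorem 2.3

In a normal model, $(T-1)D_{ii}/\Delta_{ii}$ has the $\chi^2_{T-1}$ distribution. A union bound gives $\max_i|D_{ii}/\Delta_{ii}-1|\to0$ almost surely. By Ostrowski's inequality (Lemma B.7),
$$\lambda_k(\mathbf C)=(1+o(1))\,\lambda_k(\mathbf\Delta^{-1/2}\mathbf S\mathbf\Delta^{-1/2})\quad\text{uniformly in }k\quad(a.s.). \tag{11}$$
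This is the normal case of Akama & Tian (2024, Theorem 2.4), and here it holds for any $K(N)$.

Part 1 of Theorem 2.3 follows from (11) and the case $\nu=\mathcal E$ of the next proposition.

**Proposition A.3.** *Let $c<1$. Suppose that $\nu=\pi_c\boxtimes H$ has mean $m$ and a density between $\frac12e^{-x}$ and $2e^{-x}$. Define $Q$ by $\nu((Q(x),\infty))=e^{-x}$ for $x>0$. Then there is a normal $0$-factor model with $\mathbf\Delta=\mathbf I$ such that*
$$\max_{1\le k\le N}\Big|\frac{m\,\lambda_k(\mathbf S)}{Q(b_k)}-1\Big|\to0\qquad(a.s.).$$

*Proof.* The function $Q$ is an increasing homeomorphism of $(0,\infty)$, and $|Q(x)-x|\le\log2$. Let $Q_H$ be a nondecreasing function that carries $\mathcal E$ to $H$. Put
$$\tau_k=Q_H(b_k),\qquad\boldsymbol\tau=\operatorname{diag}(\tau_1,\dots,\tau_N),\qquad\mathbf A=\boldsymbol\tau^{1/2}\mathbf W\boldsymbol\tau^{1/2},$$
where $\mathbf W$ is the sample covariance matrix of a normal $\mathbf\Psi$. All statements below hold almost surely.

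*The bulk.* By (1), the ESD of $\boldsymbol\tau$ tends to $H$. Centering is a perturbation of rank one, so the ESD of $\mathbf A$ tends to $\nu$ by Proposition B.1. Hence, for each $u>0$,
$$\lambda_k(\mathbf A)/Q(b_k)\to1\quad\text{uniformly for }uN\le k\le(1-u)N. \tag{12}$$

By Proposition B.6, the spectrum of $\mathbf W$ eventually lies in $[C_0^{-1},C_0]$ for a constant $C_0$. So $C_0^{-1}\tau_k\le\lambda_k(\mathbf A)\le C_0\tau_k$. Letting $k/N\to e^{-x}$ gives
$$C_0^{-1}Q(x)\le Q_H(x)\le C_0Q(x),$$
first at the continuity points of $Q_H$ and then everywhere. In particular $Q_H>0$, $Q_H(0+)=0$ and $Q_H(\infty)=\infty$.

*The largest eigenvalues.* Fix $\eta\in(0,1/4)$. By Proposition B.6, we can choose $u_1>0$ so that the following holds eventually, with $n=\lfloor u_1N\rfloor$. Both the leading $n\times n$ block of $\mathbf W$ and the trailing $n\times n$ block of $(1-c)\mathbf W^{-1}$ have their spectra in $[1-\eta,1+\eta]$.

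Since $Q_H(\infty)=\infty$, there is $u_2\in(0,u_1)$ such that eventually $C_0\tau_{n+1}\le\eta\tau_k$ for $k\le u_2N$. Lemma B.7 gives
$$|\lambda_k(\mathbf A)/\tau_k-1|\le2\eta\qquad(k\le u_2N).$$
Combining this with (12), we get $|Q(x)/Q_H(x)-1|\le2\eta$ for $x>\log(1/u_2)$. Hence $\lambda_k(\mathbf A)/Q(b_k)=1+O(\eta)$ for all $k\le u_2N$.

*The smallest eigenvalues.* Apply the same argument to $(1-c)\mathbf A^{-1}$, with the indices reversed, using $Q_H(0+)=0$. For some $u_3>0$, eventually
$$|(1-c)\tau_k/\lambda_k(\mathbf A)-1|\le2\eta\qquad(k\ge(1-2u_3)N).$$
By (12), $|(1-c)Q_H(x)/Q(x)-1|\le2\eta$ for $x<-\log(1-2u_3)$. Hence $\lambda_k(\mathbf A)/Q(b_k)=1+O(\eta)$ for $k\ge(1-u_3)N$. As $\eta$ is arbitrary, (12) holds uniformly for $1\le k\le N$.

*The model.* By (1) and $Q_H(x)\le C_0(x+1)$, we have $m_N:=N^{-1}\sum_k\tau_k\to\int t\,dH=m$. The Schur–Horn theorem (Horn & Johnson 2013, Section 4.3) provides an orthogonal $\mathbf O$ such that $m_N^{-1}\mathbf O\boldsymbol\tau\mathbf O^\top$ has unit diagonal. Take $\mathbf\Lambda=m_N^{-1/2}\mathbf O\boldsymbol\tau^{1/2}$. Then $\mathbf\Delta=\mathbf I$ and $\mathbf S=m_N^{-1}\mathbf O\mathbf A\mathbf O^\top$. ∎

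*Proof of part 2.* Suppose that $d_1(\pi_c\boxtimes H_n,\mathcal E)\to0$. The means of the $H_n$ tend to $1$, so a subsequence converges weakly to a probability measure $H$. Proposition B.1 gives $\pi_c\boxtimes H=\mathcal E$, contrary to Theorem 2.2. Thus $\delta(c)>0$.

Consider any model satisfying A1 and A2. Since $\mathbf C$ is invariant under shifting and scaling, we may assume $\mathbf M=0$ and $\mathbf\Delta=\mathbf I$. The ESDs of $\mathbf R$ have mean $1$. So it suffices to work along a subsequence on which they converge weakly to some $H$. We claim that the ESD of $\mathbf C$ tends to $\pi_c\boxtimes H$ in probability.

Let $r>0$ be a continuity point of $H$, and let $\mathbf P$ be the spectral projection of $\mathbf R$ for $[0,r]$. A column $\boldsymbol y$ of $\mathbf P\mathbf X$ has covariance $\mathbf P\mathbf R$. By A2, for deterministic $\mathbf B$ of bounded norm,
$$\operatorname{Var}(\boldsymbol y^\top\mathbf B\boldsymbol y)=O\big(\|\mathbf\Gamma^\top\mathbf P\mathbf B\mathbf P\mathbf\Gamma\|_{\mathrm{HS}}^2\big)=O(Nr^2).$$
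By Proposition B.2, the ESD of $\mathbf P\mathbf X\mathbf X^\top\mathbf P/(T-1)$ tends to $\pi_c\boxtimes H^{(r)}$, where $H^{(r)}$ is $H$ with its mass above $r$ moved to $0$. This matrix differs from $\mathbf S$ by a matrix of rank at most $2N/r+1$. Letting $r\to\infty$ shows that the ESD of $\mathbf S$ tends to $\pi_c\boxtimes H$.

By A2 again, $\mathbb E(D_{ii}-1)^2=O(1/T)$ uniformly in $i$. So, for each $\eta>0$, the proportion of indices with $|D_{ii}-1|>\eta$ tends to $0$ in probability. Delete these rows and columns from $\mathbf C$ and $\mathbf S$. Interlacing and Ostrowski's inequality then prove the claim.

Finally, (1) gives
$$\frac1N\sum_k|\lambda_k(\mathbf C)-b_k|=d_1(\text{ESD of }\mathbf C,\ \mathcal E)+o(1).$$
The function $d_1(\cdot,\mathcal E)$ is weakly lower semicontinuous, and it is at least $\delta(c)$ at $\pi_c\boxtimes H$. The assertion follows. ∎

### A.3 Proof of Theorems 2.5 and 2.6

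If $\operatorname{BS}(\mathbf C)\ge uN$, then
$$\frac1N\sum_k|\lambda_k(\mathbf C)-b_k|=\frac2N\sum_k(b_k-\lambda_k(\mathbf C))_+\le\frac2N\sum_{k>\operatorname{BS}(\mathbf C)}b_k\le2(1-u),$$
because the $b_k$ decrease and have average $1$. Theorem 2.3 therefore gives
$$1-\kappa(c)\ge\delta(c)/2>0\qquad(c>c_*). \tag{13}$$

For the other direction we perturb the exponential density. For $z\in\Pi\cap\mathbb C^-$, splitting the integral at $t=x/2$ shows that $\int_0^\infty e^{-t}y|z-t|^{-2}dt=O(1/(1+|z|^2))$. So if $(U,p_1)$ and $(U,p_2)$ are admissible and $|p_1-p_2|\le\eta e^{-t}$ on $(0,\infty)$, then (3) gives
$$\operatorname{Im}(g_{p_1}-g_{p_2})(z)=-2\pi c\operatorname{Re}(p_1-p_2)(z)+O\Big(\frac\eta{1+|z|^2}\Big) \tag{14}$$
on $\partial^-U$, with an absolute implied constant.

**Lemma A.4.** *Let $c<1$, and let $\eta>0$ be smaller than a suitable absolute constant. Suppose that $(U,p_0)$ is admissible and*
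$$|p_0(x)-e^{-x}|\le\eta e^{-x}\ \ (x>0),\qquad(1+|z|^2)\operatorname{Im}g_{p_0}(z)\ge\eta^{1/3}\ \ (z\in\partial^-U).$$
*Then some normal CLFM with $K=N$ satisfies $\liminf\operatorname{BS}(\mathbf C)/N\ge1-\eta^{1/12}$ almost surely.*

*Proof.* Put $\beta=\eta^{-1/6}$, $\ell=\eta^{1/12}$, and
$$h(z)=2e^{-z}-(2+4\beta^2z)e^{-\beta z},\qquad p=p_0-\eta h'.$$
Then $h(0)=0$, $\int_0^\infty h<-2$, and $h(x)\ge e^{-x}$ for $x\ge\ell$. On $\Pi$,
$$\eta|h'(z)|=O(\eta\beta^3e^{-x})=O(\eta^{1/2}e^{-x}).$$
So $p$ is a probability density between $\frac12e^{-x}$ and $2e^{-x}$. By (14) and Lemma A.1, $\nu=p\,dx$ belongs to $\mathcal M_c$.

We have $\nu((x,\infty))=\int_x^\infty p_0+\eta h(x)$. This is at least $e^{-x}$ for $x\ge\ell$, so $Q(x)\ge x$ there. Integrating it shows that $\nu$ has mean $m\le1-\eta$.

Let $\mathbf L$ be the coefficient matrix supplied by Proposition A.3. Its rows have length $1$. Consider the normal CLFM $\mathbf X=\mathbf L\mathbf F+\sigma\mathbf\Psi$. By Weyl's inequality and Proposition B.6, the noise eventually changes each $\lambda_k(\mathbf S)^{1/2}$ by at most $2\sigma$. For $k\le e^{-\ell}N$ we have $b_k\ge\ell$, so (11) gives, uniformly in these $k$,
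$$\Big(\frac{\lambda_k(\mathbf C)}{b_k}\Big)^{1/2}\ge\frac{m^{-1/2}-2\sigma\ell^{-1/2}}{\sqrt{1+\sigma^2}}-o(1).$$
For a small fixed $\sigma>0$, the right side eventually exceeds $1$. Since $e^{-\ell}\ge1-\ell$, the lemma follows. ∎

If $c<c_*$, then (10) lets us apply Lemma A.4 to $(U_c,e^{-x})$ with $\eta$ arbitrarily small. Together with (13), this proves Theorem 2.5 for $c\ne c_*$.

For the remaining assertions we examine the critical point. For $c=c_*$, denote $g$, $U_c$, $\Omega$, $J$ and $z_\xi$ by $g_*$, $U_*$, $\Omega_*$, $J_*$ and $z_*$. By (5),
$$g_*'(z_*)=0,\qquad g_*''(z_*)=q'(z_*)\ne0,\qquad w_*:=g_*(z_*)=\frac1{2\xi}>0 .$$
Put $\zeta(z)=i(g_*(z)-w_*)$. For general $c$, direct substitution gives
$$g(z)=\frac c{c_*}\,g_*(z)-\frac{c-c_*}{c_*z}. \tag{15}$$
Below, $\theta$ denotes a positive constant that may change from line to line. It does not depend on $\varepsilon$ or on the measures considered.

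**Lemma A.5.**

1. *Near $z_*$, the set $\{\operatorname{Im}g_*<0\}$ consists of two opposite curvilinear sectors of angle $\pi/2$. One of them lies in $\Omega_*$, and $J_*(w)\to z_*$ as $w\to w_*$ in $\mathbb C^-$.*
2. *On $\overline{U_*}\setminus\{0\}$, the function $|\zeta|$ is bounded away from $0$ outside each neighbourhood of $z_*$.*
3. *$(1+|z|^2)\operatorname{Im}g_*\ge\theta|\zeta|$ on $\partial^-U_*$.*

*Proof.* Since $y'(\xi)>0$, formula (8) with $x_1=\xi$ gives
$$\operatorname{Im}g_*(z)\ge\theta|z-z_*|^2\qquad(z\in\partial^-U_*\text{ near }z_*). \tag{16}$$
Choose a local holomorphic coordinate $s$ with $g_*-w_*=s^2$. The two sectors are the second and fourth quadrants of the $s$-plane. By (16), the smooth arc $\partial^-U_*$ separates them, so one lies in $U_*$. That sector is mapped onto a half-disc at $w_*$. This proves part 1.

By part 1 and the open mapping theorem, $\zeta$ has no zero in $U_*$. At each point of $\partial U_*\setminus\{0,z_*\}$, either $\operatorname{Im}g_*>0$ or $g_*<0$. So part 2 follows from (4).

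Part 3 holds near $z_*$ by (16), and near $0$ and $\infty$ by (4) and the estimates preceding (10). Elsewhere it holds by compactness. ∎

*Proof of the upper bound in Theorem 2.6, and of Theorem 2.5 for $c=c_*$.* Fix $\alpha\in(0,1)$, and let $c_*\le c\le c_*+\varepsilon$. We restore the barrier by a perturbation that is of order $\varepsilon$ at $z_*$ and exponentially small on the real axis.

Choose $\gamma>0$ smaller than the constant in Lemma A.5(3), and so small that $\alpha(\pi/2+\arcsin\gamma)<\pi/2$. Put
$$U=\{z\in U_*:(1+|z|^2)\operatorname{Im}g_*(z)<\gamma|\zeta(z)|\}.$$
This open set contains $\mathbb C^+\cup(0,\infty)$, and
$$(1+|z|^2)\operatorname{Im}g_*\ge\gamma|\zeta|\quad\text{on }\partial^-U. \tag{17}$$
On $U$ we have $\operatorname{Re}\zeta\ge-\gamma|\zeta|$ and $\zeta\neq0$. So the principal power satisfies $\operatorname{Re}\zeta^\alpha\ge\theta|\zeta|^\alpha$.

Let $A,B>0$ be constants, to be chosen below, and put
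$$P(z)=\exp\Big\{-\Big(\frac{\zeta(z)}{B\varepsilon}\Big)^\alpha\Big\}.$$
On $\overline U\setminus\{0\}$ we have $|P|\le1$ and $|P-1|\le(|\zeta|/(B\varepsilon))^\alpha$. By Lemma A.5(2),
$$|P|\le\eta:=\exp(-\theta\varepsilon^{-\alpha})\quad\text{on }\mathbb C^+\cup(0,\infty).$$
Define
$$p_0(z)=e^{-z}\Big\{1+\rho-A\varepsilon\Big(e^{z_*}P(z)+\overline{e^{z_*}P(\bar z)}\Big)\Big\},$$
where the real number $\rho=O(A\varepsilon\eta)$ makes $\int_0^\infty p_0=1$. On $(0,\infty)$ the function $p_0$ is real, and $|p_0-e^{-x}|\le\eta e^{-x}$ for small $\varepsilon$. Also $P'$ is bounded there, by (4) and (5). So $(U,p_0)$ is admissible.

By (4), $(1+|z|^2)\operatorname{Im}(1/z)\le1+1/|z|=O(1+|\zeta|)$ on $\partial^-U$. Combining (14), (15) and (17), we obtain, for small $\varepsilon$ and $z\in\partial^-U$,
$$(1+|z|^2)\operatorname{Im}g_{p_0}\ge\frac\gamma2|\zeta|-C_1\varepsilon+2\pi cA\varepsilon(1+|z|^2)\operatorname{Re}\big(e^{z_*-z}P(z)\big). \tag{18}$$
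The last term is at least $-C_2A\varepsilon$. Here $C_1$ and $C_2$ do not depend on $A$, $B$ or $\varepsilon$. Choose
$$A=\frac{C_1+1}{\pi c_*},\qquad B_0=\frac{2(C_1+C_2A+1)}\gamma,\qquad B=4^{1/\alpha}B_0 .$$

If $|\zeta|\ge B_0\varepsilon$, the right side of (18) is at least $\varepsilon$. If $|\zeta|<B_0\varepsilon$, then $|P-1|\le1/4$, and $z\to z_*$ uniformly as $\varepsilon\to0$ by Lemma A.5(2). In that case $\operatorname{Re}(e^{z_*-z}P)\ge1/2$ for small $\varepsilon$, and the right side is again at least $\varepsilon$.

Since $\varepsilon\ge\eta^{1/3}$ for small $\varepsilon$, Lemma A.4 supplies a normal CLFM with
$$\liminf\operatorname{BS}(\mathbf C)/N\ge1-\exp(-\theta\varepsilon^{-\alpha})\qquad(a.s.).$$
Taking $c=c_*$ and letting $\varepsilon\to0$ completes the proof of Theorem 2.5. Taking $c=c_*+\varepsilon$, and using a slightly larger $\alpha$ to absorb $\theta$, gives the upper bound in Theorem 2.6. ∎

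*Proof of the lower bound in Theorem 2.6.* Let $c=c_*+\varepsilon$, $\nu=\pi_c\boxtimes H$ and $d=d_1(\nu,\mathcal E)$. By (13), it suffices to bound $d$ from below uniformly in $H$. We may assume $d\le\varepsilon$. Wherever $\operatorname{Im}g<0$, put
$$\Phi(z)=J_H(g(z))-z .$$
We show that $\Phi$ is small near a critical point of $g$, where its derivative must be $-1$.

The definition of $J_H$ gives $|J_H(w)|\le2/|\operatorname{Im}w|$. On the disc $|z-i|\le1/2$ we have $|g_\nu-g|\le4d$. Hence (2) and Cauchy's estimate for $J_H'$ give $\Phi=O(d)$ on that disc.

Fix an open disc $\mathcal B\subset\mathbb C^-$ that is tangent to $\mathbb R$ at $w_*$ and contains $g_*(i)$. By Lemma A.5(1), $J_*$ extends continuously to $\overline{\mathcal B}$. Formula (15) shows that $\operatorname{Im}g\le-\theta\varepsilon$ on $J_*(\mathcal B)$. Indeed, near $z_*$ we have $\operatorname{Im}(1/z)\ge\theta$, and on the rest of this set $\operatorname{Im}g_*\le-\theta$ and $1/z$ is bounded.

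Thus $\Phi\circ J_*=O(1/\varepsilon)$ on $\mathcal B$, and $\Phi\circ J_*=O(d)$ on a fixed disc around $g_*(i)$. Proposition B.5(2) gives
$$\Phi(J_*(w))=O\big(\varepsilon^{-1}d^{\,\theta\operatorname{dist}(w,\partial\mathcal B)}\big)\qquad(w\in\mathcal B). \tag{19}$$

Let $\mathcal D$ be the disc with centre $z_*$ and radius $r\sqrt\varepsilon$, where $r>0$ is a small constant. On $\mathcal D$ we have $\operatorname{Im}g_*=O(r^2\varepsilon)$. So (15) gives $\operatorname{Im}g\le-\theta\varepsilon$ and $\Phi=O(1/\varepsilon)$ there.

Let $\mathcal D'\subset\mathcal D$ be the disc of radius $r\sqrt\varepsilon/10$ whose centre lies at distance $r\sqrt\varepsilon/2$ from $z_*$, on the bisector of the sector contained in $\Omega_*$. For small $\varepsilon$ we have $\mathcal D'\subset\Omega_*$. On $\mathcal D'$, the number $g_*-w_*$ has modulus of order $\varepsilon$ and argument within $\pi/4$ of $-\pi/2$. So $g_*(\mathcal D')$ lies in $\mathcal B$, at distance at least $\theta\varepsilon$ from $\partial\mathcal B$. By (19),
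$$\Phi=O(\varepsilon^{-1}d^{\,\theta\varepsilon})\quad\text{on }\mathcal D'.$$
A second application of Proposition B.5(2), now in $\mathcal D$, extends this bound to $|z-z_*|\le r\sqrt\varepsilon/2$, with a smaller $\theta$.

By (15) and $g_*''(z_*)\ne0$, the function $g'$ has a zero $z_0=z_*+O(\varepsilon)$. At this point $\Phi'(z_0)=-1$. Cauchy's estimate now gives
$$1=O(\varepsilon^{-3/2}d^{\,\theta\varepsilon}).$$
Therefore $d\ge2\exp(-C_*\varepsilon^{-1}\log(1/\varepsilon))$ for a constant $C_*$ and all small $\varepsilon$. ∎

## B Some useful lemmas

**Proposition B.1** (Silverstein 1995, Bercovici & Voiculescu 1993). *For each probability measure $H$ on $[0,\infty)$, exactly one probability measure $\nu=\pi_c\boxtimes H$ satisfies (2). It has the same mean as $H$ and depends weakly continuously on $H$. If the ESDs of deterministic positive semidefinite matrices $\mathbf\Sigma$ converge weakly to $H$, then the ESD of $T^{-1}\mathbf\Sigma^{1/2}\mathbf\Psi\mathbf\Psi^\top\mathbf\Sigma^{1/2}$ converges weakly to $\nu$ almost surely.*

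**Proposition B.2** (Bai & Zhou 2008, Theorem 1.1). *Let $\boldsymbol y_1,\dots,\boldsymbol y_T\in\mathbb R^N$ be i.i.d. and centered. Suppose that their covariance matrix has bounded norm and that its ESD tends to $H$. Suppose also that $\operatorname{Var}(\boldsymbol y_1^\top\mathbf B\boldsymbol y_1)=o(T^2)$ for all deterministic complex matrices $\mathbf B$ of bounded norm. Then the ESD of $T^{-1}\sum_t\boldsymbol y_t\boldsymbol y_t^\top$ tends to $\pi_c\boxtimes H$ almost surely.*

**Proposition B.3** (Bercovici & Voiculescu 1993). *A probability measure on $\mathbb R$ with Cauchy transform $g$ is freely infinitely divisible if and only if there is a holomorphic map $\varphi:\mathbb C^+\to\mathbb C^-\cup\mathbb R$ such that $\varphi(1/g(z))=z-1/g(z)$ on $\mathbb C^+$.*

The next statement is the representation of the complete Bernstein function $\lambda\mapsto\varphi(-\lambda)$.

**Proposition B.4** (Schilling et al. 2012, Theorem 6.2). *Let $\varphi$ be holomorphic on $\mathbb C\setminus[0,\infty)$ and nonnegative on $(-\infty,0)$, with $\operatorname{Im}\varphi\le0$ on $\mathbb C^+$. Then*
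$$\varphi(\omega)=\alpha_0-\alpha_1\omega+\int_{(0,\infty)}\frac\omega{\omega-t}\,\mu(dt),$$
*where $\alpha_0,\alpha_1\ge0$ and $\mu$ is a positive measure with $\int(1+t)^{-1}\mu(dt)<\infty$.*

**Proposition B.5** (Ransford 1995, Section 4.3).

1. *(Lindelöf's theorem.) If a bounded holomorphic function on $\mathbb C^+$ has a limit along a curve ending at $0$, then it has the same nontangential limit at $0$.*
2. *(Two-constants theorem.) Let $f$ be holomorphic on the unit disc with $|f|\le M$. Suppose that $|f|\le Md$ on a closed subdisc, where $0<d\le1$. Then $|f(w)|\le Md^{\,\theta(1-|w|)}$, where $\theta>0$ depends only on the subdisc.*

**Proposition B.6** (Davidson & Szarek 2001, Theorem II.13; Muirhead 1982, Theorem 3.2.10). *Let $\mathbf Y$ be a standard Wishart matrix of order $n$ with $n'\ge n$ degrees of freedom. With probability at least $1-2e^{-t^2/2}$,*
$$\max_k\big|\lambda_k(\mathbf Y)^{1/2}-\sqrt{n'}\big|\le\sqrt n+t .$$
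*A principal block of $\mathbf Y$ of order $j$ is standard Wishart with $n'$ degrees of freedom. The inverse of a principal block of $\mathbf Y^{-1}$ of order $j$ is standard Wishart with $n'-n+j$ degrees of freedom.*

**Lemma B.7.** *Let $\mathbf Y$ and $\mathbf B$ be positive semidefinite of order $N$. Then*
$$\lambda_N(\mathbf Y)\lambda_k(\mathbf B)\le\lambda_k(\mathbf Y^{1/2}\mathbf B\mathbf Y^{1/2})=\lambda_k(\mathbf B^{1/2}\mathbf Y\mathbf B^{1/2})\le\lambda_1(\mathbf Y)\lambda_k(\mathbf B).$$
*Suppose also that $\mathbf B=\operatorname{diag}(\tau_1,\dots,\tau_N)$ with $\tau_1\ge\dots\ge\tau_N$, and let $\mathbf Y_n$ be the leading $n\times n$ block of $\mathbf Y$. Then, for $k\le n<N$,*
$$\tau_k\lambda_n(\mathbf Y_n)\le\lambda_k(\mathbf B^{1/2}\mathbf Y\mathbf B^{1/2})\le\tau_k\lambda_1(\mathbf Y_n)+\tau_{n+1}\lambda_1(\mathbf Y).$$

*Proof.* The first assertion is Ostrowski's inequality (Horn & Johnson 2013, Theorem 4.5.9). For the second, write $\mathbf B=\mathbf B'+\mathbf B''$, where $\mathbf B'$ keeps the first $n$ diagonal entries. The $n$ largest eigenvalues of $\mathbf Y^{1/2}\mathbf B'\mathbf Y^{1/2}$ are those of $\mathbf B_n^{1/2}\mathbf Y_n\mathbf B_n^{1/2}$, where $\mathbf B_n=\operatorname{diag}(\tau_1,\dots,\tau_n)$. The matrix $\mathbf Y^{1/2}\mathbf B''\mathbf Y^{1/2}$ is positive semidefinite with norm at most $\tau_{n+1}\lambda_1(\mathbf Y)$. The first assertion and Weyl's inequality finish the proof. ∎
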